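# Regularized tests of general linear hypotheses under a high-dimensional regression model with spiked, non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized tests of Li, Aue, Paul and Peng (2024) for linear hypotheses in a regression with a high-dimensional response and spiked noise covariance. Their limit theory requires Gaussian errors, distinct bounded spikes over a white background, and fixed weights. We obtain the limit law under a fourth-moment condition, uniformly in the weights, under the null hypothesis and all local alternatives. The spikes may diverge or coincide, the background may be colored, and the errors need not have independent components. The error distribution enters the limit only through its covariance and an explicit third-moment shift. As a result, the normal limit and the power formula for fixed weights extend to non-Gaussian data, as those authors anticipated, whereas their Gaussian calibration is valid for all weights if and only if the shift vanishes. A closed-form correction restores the Gaussian level and power.

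**Keywords:** Factor models, Regularized tests, Skewness, Universality, Random matrix theory.

## 1 Introduction

Many large data sets are driven by a few observed predictors together with a few latent factors. We are interested in inference on the former when the distribution of the noise is unknown. The $p$-dimensional responses follow

$$\mathbf y_i=\mathbf B\mathbf x_i+\varepsilon_i,\qquad i=1,\dots,N, \tag{1.1}$$

where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$ is a deterministic $m\times N$ matrix of rank $m$. The errors are i.i.d. with mean zero and covariance $\Sigma_p$. The leading example is the $K$-factor model

$$\varepsilon_i=\mathbf D\mathbf f_i^\circ+\sigma\mathbf e_i,\qquad \Sigma_p=\mathbf D\mathbf D^T+\sigma^2I_p. \tag{1.2}$$

For a given $m\times q$ matrix $\mathbf C$ of rank $q$, the hypotheses are

$$H_0:\mathbf{BC}=0\quad\text{against}\quad H_a:\mathbf{BC}\ne0. \tag{1.3}$$

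We keep $m,q,K$ fixed and let $p$ be comparable to $n=N-m$.

Li et al. (2024), henceforth LAPP, test (1.3) by weighting the projections of the data on the leading residual eigenvectors. For Gaussian errors in (1.2), they prove a representation of the statistic, its asymptotic normality, and a local power formula (Theorems 3.2–3.4; we use the numbering of their preprint). In their Section 7 they suggest, on the basis of moment-matching results, that these conclusions should survive without Gaussianity.

Several lines of work are close to this question. Pan and Zhou (2011) and Li et al. (2026) study Hotelling's statistic for non-Gaussian data, and Feng et al. (2026) give a regularized version for elliptical data. Li et al. (2020) treat (1.3) under four moments, with bounded $\Sigma_p$ and a fixed analytic shrinkage function. In their limit, no individual eigenvector contributes. For two samples, Aoshima and Yata (2018) and Wang and Xu (2018) project out strong spikes. Wang (2026a,b) downweights or removes spikes when $n=o(p)$.

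Projections of non-Gaussian spiked eigenvectors on *deterministic* directions are also well understood (Johnstone and Yang, 2018; Bao et al., 2022; Yin and Zhou, 2024). The present problem concerns their projections on the estimated regression coefficients. These are random vectors of length about $\sqrt p$ after standardization, and outside the Gaussian model they depend on the eigenvectors.

Our main contribution, Theorem 3.1, determines the effect of this dependence. It is a deterministic shift proportional to a third moment of the noise. Third-cumulant shifts are known in additive signal-plus-noise models (Knowles and Yin, 2013; Bao et al., 2021). Here the shift occurs under the null hypothesis and can raise the size of a 5% test arbitrarily close to one. To our knowledge, neither this limit law nor its correction has been obtained before.

Section 2 describes the tests. Section 3 gives the limit law, the criterion for Gaussian behavior, and the corrected tests. Section 4 discusses their scope. All proofs are in the Supplementary material that follows it.

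## 2 Regularized tests

Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_N]$ and $\mathbf E=[\varepsilon_1,\dots,\varepsilon_N]$, and define

$$\Pi=I_N-\mathbf X^T(\mathbf X\mathbf X^T)^{-1}\mathbf X,\qquad Q=\mathbf X^T(\mathbf X\mathbf X^T)^{-1}\mathbf C[\mathbf C^T(\mathbf X\mathbf X^T)^{-1}\mathbf C]^{-1/2}.$$

Then $Q^TQ=I_q$ and $\mathbf YQ=\Theta+\mathbf EQ$, where the signal $\Theta=\mathbf{BX}Q$ vanishes exactly under $H_0$. Let $\tau_1\ge\dots\ge\tau_p$ and $\mathbf p_1,\dots,\mathbf p_p$ be the eigenvalues and eigenvectors of $S=\mathbf Y\Pi\mathbf Y^T/n$. For weights $\Lambda=(\lambda_0,\dots,\lambda_K)$, LAPP consider

$$\mathbf M(\Lambda)=\frac1pQ^T\mathbf Y^T\Big(\lambda_0I_p+\sum_{j=1}^K\lambda_j\mathbf p_j\mathbf p_j^T\Big)\mathbf YQ.$$

Their three statistics are $\log\det(I_q+\mathbf M)$, $\operatorname{tr}\mathbf M$ and $\operatorname{tr}\{\mathbf M(I_q+\mathbf M)^{-1}\}$.

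Put $Z_j=Q^T\mathbf Y^T\mathbf p_j$ and $Z_0=Q^T\mathbf Y^T(I_p-\sum_{j\le K}\mathbf p_j\mathbf p_j^T)\mathbf YQ$. Then

$$p\,\mathbf M(\Lambda)=\sum_{j=1}^K(\lambda_0+\lambda_j)Z_jZ_j^T+\lambda_0Z_0. \tag{2.1}$$

The weights should be allowed to vary with $p$. For example, suppose that $K=1$ and the prior puts a fixed fraction of the signal on the spike. The selection rule in Proposition 4.1 of LAPP then gives $\lambda_0/\lambda_1=O(1/p)$. The fluctuations of (2.1) are governed by $Z_1$, and a theorem for fixed $\Lambda$ does not apply.

## 3 Asymptotic analysis

Let $\ell_1\ge\dots\ge\ell_K$ be the leading eigenvalues of $\Sigma_p$, with eigenvectors $H=[\mathbf h_1,\dots,\mathbf h_K]$. Let $H_\perp$ complete $H$ to an orthogonal matrix, and let $L=\operatorname{diag}(\ell_j)$. Define

$$f_i=L^{-1/2}H^T\varepsilon_i,\qquad \eta_i=H_\perp^T\varepsilon_i,\qquad \xi_i=(f_i^T,\eta_i^T)^T.$$

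Write $F=[f_1,\dots,f_N]$, $\Gamma=[\eta_1,\dots,\eta_N]$, $\Sigma_0=\operatorname{Cov}(\eta_i)$, $t_1=\operatorname{tr}\Sigma_0$ and $t_2=\operatorname{tr}\Sigma_0^2$. The outlier map of Bai and Yao (2012) is

$$\psi(x)=x\big[1+n^{-1}\operatorname{tr}\{\Sigma_0(x-\Sigma_0)^{-1}\}\big].$$

The error law may depend on $n$. We assume the following for positive constants $C_0,b,\delta$.

**A1** Asymptotic regime: $p\le C_0n$, $\|\Sigma_0\|\le C_0$ and $t_2\ge n/C_0$.

**A2** Quadratic forms: $\operatorname{Var}(\xi_1^TM\xi_1)\le C_0\|M\|_F^2$ for every real symmetric $M$.

**A3** Negligible leverage: the rows of $Q$ satisfy $\max_i\|Q_{i\cdot}\|\to0$.

**A4** Separated spikes: $\mathbb P(\|\Gamma\|^2\le nb)\to1$, $\ell_K>\|\Sigma_0\|$, $\psi'(\ell_K)>0$ and $\psi(\ell_K)\ge b+\delta$. For each $j<K$, either $\ell_j=\ell_{j+1}$ or $\ell_j\ge(1+\delta)\ell_{j+1}$.

Condition **A2** is of the type used by Bai and Zhou (2008) in place of independent components. Condition **A4** puts no upper bound on the spikes. We call $\Lambda$ *admissible* if equal spikes receive equal weights. With distinct spikes, every $\Lambda$ is admissible.

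**Remark 3.1** In (1.2), let $\mathbf e_i$ have i.i.d. standardized entries from a fixed law with finite fourth moment. Let $\mathbf f_i^\circ$ be independent of $\mathbf e_i$, with mean zero, identity covariance and bounded fourth moments. Then **A2** holds, because $\xi_i$ is a bounded linear image of $(\mathbf f_i^\circ,\mathbf e_i)$.

If $p/n\to\gamma\in(0,\infty)$, then $\|[\mathbf e_1,\dots,\mathbf e_N]\|^2/n\to(1+\sqrt\gamma)^2$ in probability (Yin et al., 1988). Hence the first part of **A4** holds whenever $\liminf\ell_K>\sigma^2(1+\sqrt\gamma)$. For Gaussian errors, **A3** can always be arranged by an orthogonal change of basis in $\mathbb R^N$. The setting of LAPP is therefore included.

### 3.1 Limit law under the null hypothesis and local alternatives

We call a sequence of signals *local* if

$$\|L^{-1/2}H^T\Theta\|^2+\|H_\perp^T\Theta\|^2=o(n). \tag{3.1}$$

Under the design conditions of LAPP, this holds whenever $\|\mathbf{BC}\|\to0$. Their power theorem requires $\|\mathbf{BC}\|=O(n^{-1/4})$. Define

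$$\zeta_j=\Big\{\frac{\ell_j\psi'(\ell_j)}{\psi(\ell_j)}\Big\}^{1/2},\qquad v_j=\frac{\ell_j^2}{\psi(\ell_j)},\qquad 
\mu_j=\frac{\zeta_j}{n}\,\mathbb E\big[(\mathbf h_j^T\varepsilon_1)\,\eta_1^T(\ell_j-\Sigma_0)^{-1}\eta_1\big]\,Q^T\mathbf 1_N .$$

Let $g_1,\dots,g_K$ be independent $\mathcal N(0,I_q)$ vectors. Independently, let $\mathbf W$ be a symmetric $q\times q$ matrix with independent centered normal entries, of variance $1$ on the diagonal and $1/2$ above it. Put

$$Z_j^*=\zeta_j\Theta^T\mathbf h_j+\mu_j+\sqrt{v_j}\,g_j,\qquad 
Z_0^*=t_1I_q+\Theta^T\Big(I_p-\sum_j\zeta_j^2\mathbf h_j\mathbf h_j^T\Big)\Theta+\sqrt{2t_2}\,\mathbf W .$$

Define $\mathbf M^*(\Lambda)$ by inserting these variables in (2.1). For two families of random matrices, write $\mathbf M\approx\mathbf M'$ if, for every fixed $k$,

$$\sup_{\Lambda}\ \sup_{\deg P\le k}\big|\mathbb P\{P(\mathbf M(\Lambda))>0\}-\mathbb P\{P(\mathbf M'(\Lambda))>0\}\big|\longrightarrow0 .$$

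Here $\Lambda$ ranges over all admissible weights and $P$ over all real polynomials in the matrix entries.

**Theorem 3.1 (Uniform limit law of $\mathbf M(\Lambda)$)** *Assume **A1**–**A4** and (3.1).*

*(1) After a suitable orthogonal change of basis within each group of $\mathbf p_j$'s with equal spikes, which is a choice of sign for a simple spike,*

$$\Big(\frac{Z_1-\mathbb EZ_1^*}{\sqrt{v_1}},\dots,\frac{Z_K-\mathbb EZ_K^*}{\sqrt{v_K}},\frac{Z_0-\mathbb EZ_0^*}{\sqrt{2t_2}}\Big)\Longrightarrow(g_1,\dots,g_K,\mathbf W).$$

*(2) $\mathbf M\approx\mathbf M^*$.*

Part (2) approximates the distribution function of $\operatorname{tr}\mathbf M(\Lambda)$ uniformly in both the threshold and the weights. It does so for the other two statistics when $\lambda_0\ge0$ and all $\lambda_0+\lambda_j\ge0$. Indeed, $\mathbf M$ and $\mathbf M^*$ are then nonnegative definite with probability tending to one, and on that event the rejection regions are polynomial inequalities.

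### 3.2 The normal regime

**Corollary 3.1 (Asymptotic normality and power)** *In Theorem 3.1, let $\Lambda$ be admissible, with $\lambda_0\neq0$ and*

$$\sum_j|\lambda_0+\lambda_j|\big(\ell_j+\sqrt{\ell_j}\,\|\Theta^T\mathbf h_j\|\big)=o(|\lambda_0|\sqrt n).$$

*Then*

$$\frac{p\mathbf M(\Lambda)-\lambda_0t_1I_q-\Theta^T\big(\lambda_0I_p+\sum_j\lambda_j\zeta_j^2\mathbf h_j\mathbf h_j^T\big)\Theta}{|\lambda_0|\sqrt{2t_2}}\Longrightarrow\mathbf W .$$

For fixed weights and spikes, the centering and variance in LAPP differ from $\lambda_0t_1$ and $2\lambda_0^2t_2$ by $O(1)$ on this scale. By the $\delta$-method, their Theorems 3.3 and 3.4 and Corollary 3.2 hold under **A3** for every law in Remark 3.1.

For hypotheses of MANOVA type, the null limit needs no separation of spikes, and the number of fitted components may grow.

**Proposition 3.1** *Assume $H_0$, $\|\mathbf E\|^2=O_p(n)$, and **A1**–**A3** with $K=0$, so that $\Sigma_0=\Sigma_p$. Suppose that $\mathbf 1_N$ lies in the row space of $\mathbf X$ and $Q^T\mathbf 1_N=0$. Form $\mathbf M(\Lambda)$ from $k_n$ leading eigenvectors, with possibly data-dependent weights such that $k_n\max_{j\ge1}|\lambda_j/\lambda_0|=o_p(\sqrt n)$. Then*

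$$\{p\mathbf M(\Lambda)/\lambda_0-t_1I_q\}/\sqrt{2t_2}\Longrightarrow\mathbf W.$$

### 3.3 The effect of skewness

Let $\mathbf M^\circ$ denote $\mathbf M^*$ with every $\mu_j$ set to zero. This is the approximating law for Gaussian errors. At $\Theta=0$ it is, asymptotically, the law targeted by the parametric bootstrap of LAPP.

**Corollary 3.2 (Criterion for Gaussian behavior)** *Assume **A1**–**A4** and $H_0$. Then $\mathbf M\approx\mathbf M^\circ$ if and only if $\max_j\|\mu_j\|\to0$. In the model of Remark 3.1, with $\kappa_3$ the third moment of the entries of $\mathbf e_i$,*

$$\mu_j=\frac{\zeta_j\sigma^3\kappa_3}{\ell_j-\sigma^2}\cdot\frac{(\mathbf 1_p^T\mathbf h_j)\,Q^T\mathbf 1_N}{n}+O(n^{-1/2}). \tag{3.2}$$

The shift vanishes for symmetric noise and for two-sample contrasts, which agrees with the robustness seen in the simulations of LAPP. It appears when an intercept is tested, the noise is skewed, and a bounded spike has loadings of mostly one sign.

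For example, consider the one-sample problem with $K=1$, $\sigma=\gamma=1$, $\ell_1=3$ and $\mathbf h_1=\mathbf 1_p/\sqrt p$. Then $\zeta_1^2\to1/2$ and $v_1\to2$, so $Z_1^2/2$ converges to a noncentral $\chi_1^2$ law with noncentrality $\kappa_3^2/16$. Take $\lambda_1>0$, $\lambda_0/\lambda_1=O(1/p)$ and the Gaussian 5% critical value. The limiting size is about 11% for standardized $\chi^2_1$ noise and 34% for standardized lognormal noise. It tends to one as $|\kappa_3|\to\infty$.

### 3.4 Corrected tests and critical values

The shift reflects a correlation between an observation's principal component score and its size in the remaining directions. This correlation can be estimated from the residuals.

**Algorithm 1 (Skewness-corrected test)**

**Step 1** Let $\hat s_{ik}$ be the $i$th entry of $\mathbf p_k^T\mathbf Y\Pi$. For $j\le K$, compute

$$\hat r_{ij}=1+\frac1n\sum_{k>K}\frac{\hat s_{ik}^2}{\tau_j-\tau_k},\qquad \hat r_j=\frac1N\sum_i\hat r_{ij},\qquad 
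\hat\mu_j=\frac{\sum_i\hat s_{ij}(\hat r_{ij}-\hat r_j)}{N\hat r_j^2}\,Q^T\mathbf 1_N .$$

**Step 2** Define $\widetilde{\mathbf M}(\Lambda)$ by replacing $Z_j$ with $Z_j-\hat\mu_j$ in (2.1), for $1\le j\le K$.

**Step 3** Set $\hat v_j=\tau_j/\hat r_j^2$, $\hat t_1=\sum_{k>K}\tau_k$ and $\hat t_2=\sum_{k>K}\tau_k^2-\hat t_1^2/n$. Obtain critical values by simulating $\mathbf M^\circ(\Lambda)$ with $\Theta=0$ and these estimates.

The rescaling in $\hat v_j$ corresponds to the score shrinkage of Lee et al. (2010). Bias-reduced scores were used in mean testing by Aoshima and Yata (2018).

**Theorem 3.2 (Validity of the corrected tests)** *Assume **A1**–**A4** and (3.1).*

*(1) $\widetilde{\mathbf M}\approx\mathbf M^\circ$.*

*(2) The conditional law simulated in Step 3 approximates the null law of $\mathbf M^\circ$ in the same sense, in probability.*

*(3) Let $\hat c_\alpha$ and $c_\alpha$ be the upper $\alpha$ quantiles of the trace under these two laws, where $0<\alpha<1$. Uniformly over admissible $\Lambda\neq0$,*

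$$\mathbb P\{\operatorname{tr}\widetilde{\mathbf M}(\Lambda)>\hat c_\alpha\}-\mathbb P\{\operatorname{tr}\mathbf M^\circ(\Lambda)>c_\alpha\}\longrightarrow0 .$$

Thus the corrected test has asymptotic level $\alpha$ and the same local power as under Gaussian errors.

## 4 Discussion

We have determined when the Gaussian theory of these tests carries over to other error laws. Fourth moments need only be bounded, and third moments act only through the estimable vectors $\mu_j$.

Our approximation has error $o(1)$. We do not claim the finer $O_p(n^{-3/2})$ remainder of the Gaussian representation in LAPP. The limit law also remains open when large weights are placed on eigenvectors at the spectral edge, or when tied spikes receive unequal weights.

## Supplementary material

The proofs use standard leave-one-out identities (Bai and Silverstein, 2010), the block decomposition of Paul (2007), and the characteristic function form of Stein's method (Tikhomirov, 1980). We also use the inequality of Efron and Stein (1981): if $X^{(i)}$ does not depend on $\xi_i$, then

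$$\mathbb E\|X-\mathbb EX\|^2\le\sum_i\mathbb E\|X-X^{(i)}\|^2.$$

### S.1 Resolvent estimates

Put $A=\Gamma^T\Gamma/n$, $R(w)=(I_N-A/w)^{-1}$ and $G(w)=(w-\Gamma\Gamma^T/n)^{-1}$. Then $R=I+\Gamma^TG\Gamma/n$ and $G\Gamma=\Gamma R/w$. Let $\mathcal A=\{\|A\|\le b\}$, and let $\nu$ be the expected spectral distribution of $A$ given $\mathcal A$. Define

$$r(w)=\int\frac{w}{w-t}\,\nu(dt),\qquad \mathcal C(w,w')=\int\frac{ww'}{(w-t)(w'-t)}\,\nu(dt).$$

We shall use that $\operatorname{Re}\{w/(w-t)\}\ge1/2$ when $|w|>b\ge t\ge0$.

For nonreal $w$, the notation $X\lesssim Y$ means $X\le C(|w|+|\operatorname{Im}w|^{-1})^kY$ for constants $C,k$. The $L^s$ norm of a random variable or vector is $\|\cdot\|_s$. Vectors and matrices of dimension $p-K$ are padded with zeros when necessary.

Define the third-moment maps $\mathcal T(M)=\mathbb E[(\xi_1^TM\xi_1)\xi_1]$ and $T_u=\mathbb E[(u^T\xi_1)\xi_1\xi_1^T]$, so that $\mathcal T(uu'^T)=T_uu'$. Condition **A2** gives, for deterministic complex $M$ and $u$,

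$$\|M\xi_1\|_4\le C\|M\|_F,\qquad \|\mathcal T(M)\|\le C\|M\|_F,\qquad \|T_u\|_F\le C\|u\|. \tag{S.1}$$

The last two bounds follow by applying Cauchy–Schwarz to $u^T\mathcal T(M)=\operatorname{tr}(T_uM)=\operatorname{Cov}(u^T\xi_1,\xi_1^TM\xi_1)$.

Below, $a,a'$ are deterministic unit vectors in $\mathbb R^N$. A *feature* is a vector $x=(u^T\xi_i)_{i\le N}$ with $u$ deterministic and bounded. The rows of $F$ are features. A superscript $(i)$ means that $\xi_i$ and the $i$th entries of all $N$-vectors are set to zero, and $\mathbb E_i$ integrates over $\xi_i$ only.

For any $N$-vector $x$, put

$$\beta_i=\eta_i^TG^{(i)}\eta_i/n,\qquad c(x)=G\Gamma x/n,\qquad s_i(x)=x_i+\eta_i^Tc^{(i)}(x).$$

The Sherman–Morrison and Schur formulas give

$$\begin{aligned}
&R_{ii}=(1-\beta_i)^{-1},\qquad G\eta_i=R_{ii}G^{(i)}\eta_i,\qquad G-G^{(i)}=R_{ii}G^{(i)}\eta_i\eta_i^TG^{(i)}/n,\\
&(Rx)_i=R_{ii}s_i(x),\qquad c(x)-c^{(i)}(x)=s_i(x)G\eta_i/n,\\
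&x^TRx'-(x^TRx')^{(i)}=R_{ii}s_i(x)s_i(x').
\end{aligned}\tag{S.2}$$

Deterministically, $\|G\|,\|R\|\lesssim1$ and $\|G\eta_i\|\le\|G\Gamma\|\lesssim\sqrt n$. Hence $\|c(x)\|\lesssim\|x\|/\sqrt n$. For a feature $x$, (S.1) now yields

$$\mathbb E_is_i(x)=0,\qquad \|s_i(x)\|_4\lesssim1,\qquad \|s_i(a)-a_i\|_4\lesssim n^{-1/2}. \tag{S.3}$$

Finally, let $\tilde\beta_i=\beta_i-\mathbb E_i\beta_i$ and $r_i=(1-\mathbb E_i\beta_i)^{-1}$. Then

$$R_{ii}=r_i+r_iR_{ii}\tilde\beta_i. \tag{S.4}$$

**Lemma S.1** *Let $w$ be nonreal, $x$ a feature, and $u,u'$ deterministic unit vectors. Then $|r_i|\lesssim1$, and each of the following has $L^2$ norm $\lesssim n^{-1/2}$:*

*(i) $R_{ii}-r$, $\ r_i-r$, and $r(1-n^{-1}\mathbb E\operatorname{tr}\Sigma_0G)-1$;*

*(ii) $a^TRa'-r\,a^Ta'$ and $n^{-1/2}a^TRx$;*

*(iii) $n^{-1}FRx-r\,\mathbb E(f_1x_1)$ and $u^T\{(w-r\Sigma_0)G-I\}u'$.*

*Proof.* (i) By **A2**, $\|\tilde\beta_i\|_2\lesssim n^{-1/2}$. Deleting an observation changes $G^{(i)}$ by a rank-one matrix of norm $\lesssim1$. By Efron–Stein, $\mathbb E_i\beta_i=n^{-1}\operatorname{tr}\Sigma_0G^{(i)}$ therefore has variance $\lesssim1/n$.

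For $t>0$, the imaginary parts of $w/(w-t)$ and $w$ have opposite signs. Thus $|1-\mathbb E_i\beta_i|$ and $|1-\mathbb E\beta_i|$ are at least $|\operatorname{Im}w|/|w|$. It follows that $R_{ii}$ and $r_i$ are at $L^2$ distance $\lesssim n^{-1/2}$ from $(1-\mathbb E\beta_1)^{-1}$. Averaging $R_{ii}$ over $i$ and conditioning on $\mathcal A$ gives the same bound for $r$. This proves (i).

(ii) For the means, use $a^TRx=\sum_ia_iR_{ii}s_i(x)$, and the same formula with $a'$ in place of $x$. Replace $R_{ii}$ by $r$ using (i) and (S.3), and note that $\sum_i|a_i|\le\sqrt N$. For the variances, apply Efron–Stein with (S.2) and

$$\|R_{ii}s_i(a)s_i(x)\|_2\lesssim|a_i|+n^{-1/2},$$
$$\|R_{ii}s_i(a)s_i(a')-ra_ia_i'\|_2\lesssim n^{-1/2}(|a_i|+|a_i'|+n^{-1/2}).$$

(iii) For two features, the same argument shows that

$$\big\|n^{-1}x^TRx'-r\,\mathbb E(x_1x_1')-r\,\mathbb E(x_1\eta_1)^T\mathbb Ec(x')\big\|_2\lesssim n^{-1/2}.$$

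The first claim follows because $\mathbb Ef_1\eta_1^T=0$. For the second, take $x=\Gamma^Tu$ and $x'=\Gamma^Tu'$. Since $c(x')=(wG-I)u'$, the display becomes $\|u^T(wG-I-r\Sigma_0\mathbb EG)u'\|_2\lesssim n^{-1/2}$. This also bounds the standard deviation of every bilinear form in $G$, so $\mathbb EG$ may be replaced by $G$. ∎

**Lemma S.2** *Let $b\le b'<b''$ be fixed. Suppose that, on $\mathcal A$, the vector-valued function $X(w)$ is analytic for $|w|>b'$, including infinity. If $\mathbb E\|X(w)\|1_{\mathcal A}\lesssim\delta_n$ at the nonreal points of this domain, then*

$$\mathbb E\sup_{|w|\ge b''}\|X(w)\|1_{\mathcal A}\le C\delta_n.$$

*Any norm may be used.*

*Proof.* Fix $b_0\in(b',b'')$. Apply Cauchy's formula in the variable $1/w$ to $(1-b_0^2/w^2)^kX(w)$ on the circle $|w|=b_0$. On this circle, the first factor has modulus $(2|\operatorname{Im}w|/b_0)^k$, which cancels the singularity of the assumed bound. On $|w|\ge b''$, that factor is bounded away from zero. ∎

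Put $b_1=b+\delta/3$, $b_2=b+2\delta/3$ and $\mathcal U=\{|w|\ge b_1\}$. By Lemma S.2, the bounds in Lemma S.1(ii)–(iii) hold in probability uniformly on $\mathcal U$. All such bounds also hold on a slightly larger domain. By Cauchy's estimate, they therefore control the corresponding Lipschitz constants in $1/w$ as well.

**Lemma S.3** *For large $n$, $\bar G(w)=(w-r\Sigma_0)^{-1}$ satisfies $\|w\bar G\|\le C$ on $\mathcal U$. The function $d_j(w)=w/\ell_j-r(w)$ has a real zero $\rho_j>b_2$, with $\rho_j\asymp\ell_j$, and*

$$|d_j(w)|\asymp|w-\rho_j|/\rho_j\quad\text{on }\mathcal U. \tag{S.5}$$

*For real $w\ge b_1$, its sign is that of $w-\rho_j$. Moreover, $\zeta_j\asymp1$, $v_j\asymp\ell_j$, and*

$$\frac1{d_j'(\rho_j)}=\ell_j\zeta_j^2+O(n^{-1/2}),\qquad \frac{\ell_j\zeta_j^2\,\mathcal C(\rho_j,\rho_j)}{r(\rho_j)^2}=v_j\{1+o(1)\}. \tag{S.6}$$

*Proof.* Let $u$ be a unit eigenvector of $\Sigma_0$ with eigenvalue $\sigma_k$. Lemmas S.1 and S.2 give

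$$(1-r\sigma_k/w)\,u^T(wG)u=1+O_p(n^{-1/2})$$

on $\mathcal U$, with constants independent of $k$. Since $\|wG\|\le C$ on $\mathcal A$, the deterministic first factor is bounded away from zero. This proves the bound on $\bar G$, also on a slightly larger domain. Lemma S.1(iii) then gives

$$\|\mathbb EG-\bar G\|\lesssim n^{-1/2}. \tag{S.7}$$

Let $l(w)=w/r(w)=\{\int(w-t)^{-1}\nu(dt)\}^{-1}$. On $[b_1,\infty)$ it is increasing, and $w-b\le l(w)\le w$. It also exceeds $\|\Sigma_0\|$ there, because $1-\sigma_k/l(w)$ never vanishes. The function

$$\psi(l(w))-w=w\{1/r-1+n^{-1}\operatorname{tr}\Sigma_0\bar G\}$$

is analytic at infinity. By Lemma S.1(i), (S.7) and Lemma S.2,

$$\psi(l(w))=w+O(n^{-1/2}),\qquad \psi'(l(w))\,l'(w)=1+O(n^{-1/2}|w|^{-2}). \tag{S.8}$$

The function $\psi$ is convex on $(\|\Sigma_0\|,\infty)$ and has positive derivative at both $l(b_2)$ and $\ell_K$. Since $\psi(l(b_2))<\psi(\ell_K)$, we obtain $l(b_2)<\ell_K$. Hence $l(\rho_j)=\ell_j$ for some $\rho_j>b_2$, and $\rho_j\asymp\ell_j$. The identity

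$$d_j(w)=(w-\rho_j)\int\frac{w}{w-t}\,\frac{\nu(dt)}{\rho_j-t}$$

proves (S.5) and the sign statement.

Finally, $d_j'(\rho_j)=\rho_jl'(\rho_j)/\ell_j^2$ and $\mathcal C(w,w)=r(w)^2l'(w)$. Together with (S.8), these give (S.6). The orders of $\zeta_j$ and $v_j$ follow from (S.5), (S.6) and (S.8). ∎

### S.2 A joint central limit theorem

Define $\kappa(w)=n^{-1/2}\mathbb E[f_1\,\eta_1^T\bar G(w)\eta_1]\in\mathbb C^K$, and write $\kappa(w)_j$ for its coordinates. By (S.1), $\|\kappa(w)\|\le C/|w|$ on $\mathcal U$. Since $r(\rho_j)\bar G(\rho_j)=(\ell_j-\Sigma_0)^{-1}$,

$$\mu_j=\sqrt{\ell_j/n}\;\zeta_j\,r(\rho_j)\,\kappa(\rho_j)_j\,Q^T\mathbf 1_N,\qquad \|\mu_j\|\le C\ell_j^{-1/2}. \tag{S.9}$$

**Lemma S.4** *The vectors*

$$\frac{(FR(\rho_j)Q)_{j\cdot}^T-n^{-1/2}r(\rho_j)^2\kappa(\rho_j)_j\,Q^T\mathbf 1_N}{\mathcal C(\rho_j,\rho_j)^{1/2}},\qquad j\le K,$$

*and the matrix $(Q^T\Gamma^T\Gamma Q-t_1I_q)/\sqrt{2t_2}$ converge jointly to $(g_1,\dots,g_K,\mathbf W)$.*

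*Proof.* Pass to a subsequence along which $\nu$, $t_2/n$ and each $1/\rho_j$ converge. By Montel's theorem, we may also assume that $\kappa$ converges uniformly on $\mathcal U$. We first work at finitely many fixed nonreal points of $\mathcal U$.

In this proof, $a,a'$ are columns of $Q$ and $\omega_i=\|Q_{i\cdot}\|+n^{-1/2}$. Thus $\sum_i\omega_i^2\le C$ and $\max_i\omega_i\to0$. All error terms are uniform in $i$. The diagonal sum $\sum_ia_ia_i'(\|\eta_i\|^2-t_1)$ has variance $o(n)$ and can be discarded.

The remaining statistics have the common form

$$\sum_ia_i'\varpi_is_i,\qquad s_i=\xi_i^Tu^{(i)},$$

for random directions $u$ of two kinds.

- *First kind.* Let $x$ be the $j$th row of $F$ and $o_j$ the $j$th coordinate vector of $\mathbb R^K$. Take $u=(o_j,c(x))$, $\varpi_i=R_{ii}$ and $\varpi=r$. The statistic is $x^TRa'$.
- *Second kind.* Take $u=(0,\Gamma a/\sqrt n)$ and $\varpi_i=\varpi=1$. The statistic is $n^{-1/2}\sum_{i\ne k}a_i'a_k\eta_i^T\eta_k$.

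In both cases $\|u^{(i)}\|_4,\|s_i\|_4\lesssim1$. By boundedness and Lemma S.1, $\|\varpi_i-\varpi\|_4\to0$. Furthermore, (S.2) gives

$$u-u^{(i)}=n^{-1/2}z_iM_i\eta_i,\qquad \|z_i\|_4\lesssim\omega_i,\qquad \|u-u^{(i)}\|_4\lesssim\omega_i, \tag{S.10}$$

where $z_i$ is scalar, $M_i$ is independent of $\xi_i$, and $\|M_i\|\lesssim1$.

**Step 1: conditional means.** For the second kind, $\mathbb E_i(\varpi_is_i)=0$. For the first kind, we claim that in $L^1$,

$$\sqrt n\,\mathbb E_i(\tilde\beta_is_i)=\kappa(w)_j+o(1),\qquad \sqrt n\,\mathbb E_i(R_{ii}s_i)=r^2\kappa(w)_j+o(1). \tag{S.11}$$

The second statement follows from the first by (S.4) and Hölder's inequality. The left side of the first equals $n^{-1/2}u^{(i)T}\mathcal T(G^{(i)})$.

The vector $\mathcal T(G^{(k)}\eta_k\eta_k^TG^{(k)})$ has $\mathbb E_k$-mean $\mathcal T(G^{(k)}\Sigma_0G^{(k)})$, whose squared norm is $\lesssim n$. By **A2** and (S.1), each of its $p$ coordinates has conditional variance $\lesssim1$. Thus (S.2) gives

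$$\mathbb E\|\mathcal T(G-G^{(k)})\|^2\lesssim1/n.$$

Efron–Stein and (S.7) now yield $\|\mathcal T(G^{(i)})-\mathcal T(\bar G)\|_2\lesssim1$.

The deterministic vector $n^{-1/2}\mathcal T(\bar G)$ is bounded, and its inner product with $o_j$ is $\kappa(w)_j$. For any bounded deterministic $y$, Lemma S.1(iii) gives $y^Tc(x)=x^TR\Gamma^Ty/(nw)\to0$ in $L^2$. By (S.10), the same holds for $c^{(i)}(x)$. This proves (S.11).

**Step 2: concentration of conditional moments.** Let $u,u'$ be two directions and $\Sigma_\xi=\operatorname{Cov}(\xi_1)$. Expand $\mathcal T(uu'^T)-\mathcal T(u^{(i)}u'^{(i)T})$ using (S.10). A term linear in the increments has the form $n^{-1/2}z_i'T_{u^{(i)}}M_i'\eta_i$. By (S.1), its $L^2$ norm is $\lesssim\omega_i/\sqrt n\le\omega_i^2$. The quadratic term also has $L^2$ norm $\lesssim\omega_i^2$.

The same bounds apply to $u^T\Sigma_\xi u'$. Since $\sum_i\omega_i^4\to0$, Efron–Stein gives, in $L^2$,

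$$\mathbb E_i(s_is_i')=\mathbb E(u^T\Sigma_\xi u')+o(1),\qquad \mathbb E_i(s_is_i'\xi_i)=\mathbb E\mathcal T(uu'^T)+o(1). \tag{S.12}$$

Both expectations on the right are bounded.

Next, $\sqrt n\|c^{(i)}(a)\|\lesssim1$ and $\sqrt n\|c(a)-c^{(i)}(a)\|\lesssim|s_i(a)|$. For bounded deterministic $y$, Lemma S.1(ii) gives $\sqrt n\,y^Tc(a)\to0$ in $L^2$. The second part of (S.12) therefore implies

$$\sqrt n\,\mathbb E_i\{s_is_i'\,\eta_i^Tc^{(i)}(a)\}\longrightarrow0\quad\text{in }L^1. \tag{S.13}$$

**Step 3: covariances.** We identify $\varpi\varpi'\mathbb E(u^T\Sigma_\xi u')$. For two directions of the second kind, it equals $a^Ta'\,t_2/n$.

For two of the first kind, (S.2), (S.12) and exchangeability show that it equals $N^{-1}\mathbb E\,x^TR(w)R(w')x'+o(1)$. Now

$$(w'-w)R(w)R(w')=w'R(w)-wR(w').$$

By Lemma S.1(iii), with Cauchy's estimate if $w=w'$, the value is $1_{\{j=j'\}}\mathcal C(w,w')+o(1)$.

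For one direction of each kind, (S.2) gives

$$n^{-1/2}\mathbb E\{c(x)^T\Sigma_0\Gamma a\}=n^{-1/2}\sum_ia_i\,\mathbb E\big[s_i(x)\,R_{ii}\eta_i^T\Sigma_0G^{(i)}\eta_i/n\big].$$

The factor multiplying $s_i(x)$ is at $L^2$ distance $\lesssim n^{-1/2}$ from $r\operatorname{tr}(\Sigma_0^2G^{(i)})/n$, which is independent of $\xi_i$. Since $\mathbb E_is_i(x)=0$, the expression is $O(n^{-1/2})$.

**Step 4: characteristic functions.** Let $X$ be a real linear combination of the real and imaginary parts of the statistics. Conjugating a statistic replaces $w$ by $\bar w$, so $X$ is a linear combination of statistics of the same form.

Put $\Delta_i=X-X^{(i)}$. By (S.2), this is a finite linear combination of terms $a_i'\varpi_i's_i'$ and $\varpi_i's_i'\eta_i^Tc^{(i)}(a')$. A statistic of the second kind contributes two terms, one for each ordering of $a,a'$. In particular, $\|\Delta_i\|_2\lesssim\omega_i$.

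Use $|e^{\mathrm iy}-1-\mathrm iy|\le|y|^{3/2}$ and $\mathbb E|s_i||\Delta_i|^{3/2}\le\|s_i\|_4\|\Delta_i\|_2^{3/2}$. For bounded $t$,

$$\mathbb E\Big[e^{\mathrm itX}\sum_ia_i\varpi_is_i\Big]=\sum_ia_i\,\mathbb E\Big[e^{\mathrm itX^{(i)}}\big\{\mathbb E_i(\varpi_is_i)+\mathrm it\,\mathbb E_i(\varpi_is_i\Delta_i)\big\}\Big]+O\Big(\sum_i\omega_i^{5/2}\Big).$$

By (S.11)–(S.13), the braces equal a deterministic $O(\omega_i)$ term plus $o(\omega_i)$ in $L^1$. Here Hölder's inequality permits replacing $\varpi_i\varpi_i'$ by $\varpi\varpi'$. Also, $\mathbb Ee^{\mathrm itX^{(i)}}=\mathbb Ee^{\mathrm itX}+o(1)$.

Thus $\varphi(t)=\mathbb Ee^{\mathrm itX}$ satisfies

$$\varphi'(t)=(\mathrm i\mathfrak m-t\mathfrak v)\varphi(t)+o(1)$$

locally uniformly, with constants $\mathfrak m,\mathfrak v$ given by Steps 1 and 3. Solving this equation proves joint asymptotic normality.

In the limit, the entries of $FR(w)Q-n^{-1/2}r^2\kappa(w)\mathbf 1_N^TQ$ are independent centered processes with covariance $\lim\mathcal C$. They are independent of the statistics of the second kind. The latter have variance $\lim 2t_2/n$ on the diagonal and $\lim t_2/n$ off it, and distinct upper-triangular entries are uncorrelated.

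Finally, $FR(w)Q$ is Lipschitz in $1/w$ on $\mathcal U$ with an $O_p(1)$ constant, and the limiting mean and covariance are continuous. Approximating each $\lim1/\rho_j$ by nonreal points completes the proof. ∎

### S.3 Proof of Theorem 3.1

**Reduction to $K\times K$ matrices.** Work on $\mathcal A$. Let the columns of $U$ be an orthonormal basis of the row space of $\mathbf X$. Block inversion gives

$$R_\Pi:=\Pi(I-\Pi A\Pi/w)^{-1}\Pi=R-RU(U^TRU)^{-1}U^TR. \tag{S.14}$$

Here $\|(U^TRU)^{-1}\|\le2$, because $\operatorname{Re}R\succeq I/2$. Put $\theta=L^{-1/2}H^T\Theta$, $\Theta_\perp=H_\perp^T\Theta$ and $y_\perp=\Theta_\perp+\Gamma Q$. Define

$$\mathcal K(w)=FR_\Pi F^T/n,\qquad J(w)=(wL^{-1}-\mathcal K)^{-1},\qquad V(w)=\theta+FQ+FR_\Pi\Gamma^Ty_\perp/(nw).$$

The Schur complement formula for $w-S$ in the basis $(H,H_\perp)$ gives

$$\begin{aligned}
L^{1/2}H^T(w-S)^{-1}HL^{1/2}&=J,\\
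Q^T\mathbf Y^T(w-S)^{-1}\mathbf YQ&=y_\perp^T(w-\Gamma\Pi\Gamma^T/n)^{-1}y_\perp+V^TJV.
\end{aligned}\tag{S.15}$$

Let $\phi_j=L^{1/2}H^T\mathbf p_j$. If $\tau_j>b$, the eigenvector equation gives $H_\perp^T\mathbf p_j=\Gamma R_\Pi(\tau_j)F^T\phi_j/(n\tau_j)$. Consequently,

$$\{\tau_jL^{-1}-\mathcal K(\tau_j)\}\phi_j=0,\qquad Z_j^T=\phi_j^TV(\tau_j),\qquad \mathbf p_j^T\mathbf Y\Pi=\phi_j^TFR_\Pi(\tau_j). \tag{S.16}$$

Since $R_\Pi Q=0$ and $A/w=I-R^{-1}$, (S.14) implies

$$(I+R_\Pi A/w)Q=RU(U^TRU)^{-1}U^TQ.$$

Lemmas S.1 and S.2 therefore give, uniformly on $\mathcal U$,

$$wL^{-1}-\mathcal K=\operatorname{diag}(d_k)+O_p(n^{-1/2}),\qquad V=\theta+\frac{FRQ}{r}+O_p\Big(\frac{1+\|\Theta_\perp\|}{\sqrt n}\Big). \tag{S.17}$$

By (3.1), the last error is $o_p(1)$ and $\|\theta\|=o(\sqrt n)$.

**Spike projections.** Interlacing gives $\tau_{K+1}\le b$. For real $w\ge b_1$, the number of eigenvalues of $S$ above $w$ equals the number of negative eigenvalues of $wL^{-1}-\mathcal K(w)$. Hence (S.5), (S.17) and Weyl's inequality give

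$$\tau_j=\rho_j\{1+O_p(n^{-1/2})\},\qquad j\le K.$$

Fix a maximal group $\mathcal I$ of equal spikes, with common values $\ell,\rho,\zeta$. Let $O_{\mathcal I}=[o_j]_{j\in\mathcal I}$ and $\Phi=[\phi_j]_{j\in\mathcal I}$. For $k\notin\mathcal I$, **A4** gives $|d_k(\rho)|=r(\rho)|\ell/\ell_k-1|\ge c$.

By (S.5), every $|d_k|$ is therefore bounded below on the circle $|w-\rho|=c'\rho$, for a small constant $c'$. Integrate the first identity in (S.15) around this circle. By (S.6) and (S.17),

$$\Phi\Phi^T=\ell\{\zeta^2O_{\mathcal I}O_{\mathcal I}^T+O_p(n^{-1/2})\}.$$

The first equation in (S.16) shows that the rows of $\Phi$ outside $\mathcal I$ are $O_p(\sqrt{\ell/n})$. The polar decomposition of the remaining square block gives an orthogonal matrix $O$ such that

$$\Phi O=\sqrt\ell\,\{\zeta O_{\mathcal I}+O_p(n^{-1/2})\}. \tag{S.18}$$

By (S.17) and the Lipschitz bound, $V(\tau_j)=V(\rho)+o_p(1)$ for $j\in\mathcal I$. Also, $\|V(\rho)\|=o_p(\sqrt n)$. After the change of basis $O$, we conclude that

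$$Z_j=\zeta_j\Theta^T\mathbf h_j+\frac{\sqrt{\ell_j}\,\zeta_j}{r(\rho_j)}(FR(\rho_j)Q)_{j\cdot}^T+o_p(\sqrt{\ell_j}). \tag{S.19}$$

**Remaining projection.** Integrate the second identity in (S.15) around $|w|=b_1$. With probability tending to one,

$$Z_0=y_\perp^Ty_\perp+\frac1{2\pi\mathrm i}\oint V^TJV\,dw.$$

On this circle, $J=\operatorname{diag}(1/d_k)+O_p(n^{-1/2})$ and $V=\theta+O_p(1)$. Thus $V^TJV=\theta^T\operatorname{diag}(1/d_k)\theta+o_p(\sqrt n)$. Expanding the contour to infinity and using (S.6),

$$\frac1{2\pi\mathrm i}\oint\frac{dw}{d_k(w)}=\ell_k-\frac1{d_k'(\rho_k)}=\ell_k(1-\zeta_k^2)+O(n^{-1/2}).$$

Since $\Theta_\perp^T\Gamma Q=O_p(\|\Theta_\perp\|)=o_p(\sqrt n)$, it follows that

$$Z_0=Q^T\Gamma^T\Gamma Q+\Theta^T\Big(I_p-\sum_k\zeta_k^2\mathbf h_k\mathbf h_k^T\Big)\Theta+o_p(\sqrt n). \tag{S.20}$$

Part (1) follows from (S.19), (S.20) and Lemma S.4. The means and variances are identified by (S.9) and (S.6).

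**Uniformity in the weights.** The changes of basis leave $\mathbf M(\Lambda)$ unchanged for admissible $\Lambda$. Hence $\mathbf M(\Lambda)$ and $\mathbf M^*(\Lambda)$ are the same quadratic function of the two sides of the convergence in part (1). Part (2) is a consequence of the next lemma. ∎

**Lemma S.5** *If $X_n\Longrightarrow X$ in a fixed Euclidean space and $X$ has a density, then*

$$\sup_{\deg P\le k}|\mathbb P\{P(X_n)>0\}-\mathbb P\{P(X)>0\}|\to0.$$

*Proof.* Take any sequence of nonzero polynomials $P_n$ and scale their coefficient vectors to unit length. Along a subsequence, $P_n\to P\ne0$. Both $P_n(X_n)$ and $P_n(X)$ converge weakly to $P(X)$, and $\mathbb P\{P(X)=0\}=0$. ∎

### S.4 Proofs of the corollaries and Proposition 3.1

*Proof of Corollary 3.1.* Theorem 3.1(1) and (S.9) give

$$Z_jZ_j^T=\zeta_j^2\Theta^T\mathbf h_j\mathbf h_j^T\Theta+O_p(\ell_j+\sqrt{\ell_j}\|\Theta^T\mathbf h_j\|).$$

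Insert this in (2.1) and use the limit of $Z_0$. ∎

*Proof of Corollary 3.2.* By (S.9), $\mu_j\to0$ if and only if $\mu_j/\sqrt{v_j}\to0$. Sufficiency then follows from Lemma S.5.

For necessity, take weight one on a single group of equal spikes and all other weights, including $\lambda_0$, equal to zero. Then $p\operatorname{tr}\mathbf M^*/v_j$ is noncentral chi-squared, while $p\operatorname{tr}\mathbf M^\circ/v_j$ is central. Their distribution functions merge only if the noncentrality tends to zero.

Formula (3.2) follows from

$$\mathbb E[(\mathbf h_j^T\varepsilon_1)\|\eta_1\|^2]=\sigma^3\kappa_3\sum_k(\mathbf h_j)_k\{1-(HH^T)_{kk}\}=\sigma^3\kappa_3\mathbf 1_p^T\mathbf h_j+O(1).\qquad∎$$

*Proof of Proposition 3.1.* The limit of $Q^T\Gamma^T\Gamma Q$ in Lemma S.4 uses only directions of the second kind, so it does not require **A4**. It suffices to show that $\|P\mathbf EQ\|_F^2=O_p(k_n)$, where $P$ is the leading rank-$k_n$ eigenprojection of $S$.

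Choose $U=[N^{-1/2}\mathbf 1_N,U_1]$. Let $S_c=S+\mathbf EU_1U_1^T\mathbf E^T/n$, with leading eigenprojection $P_c$ of the same rank. Ky Fan's maximum principle gives $\operatorname{tr}PS_c\le\operatorname{tr}P_cS_c$ and $\operatorname{tr}P_cS\le\operatorname{tr}PS$. Hence

$$\|P\mathbf EQ\|_F^2\le\|P\mathbf EU_1\|_F^2\le\|P_c\mathbf EU_1\|_F^2 .$$

The matrix $S_c$ is invariant under permutations of the errors. Given the unordered sample, the last term has expectation $(m-1)n\operatorname{tr}(P_cS_c)/(N-1)\le mk_n\|S_c\|$. Since $\|S_c\|=O_p(1)$, the claim follows. ∎

### S.5 Proof of Theorem 3.2

**Scale estimates.** Remove the $K$ leading spectral components from $\Pi\mathbf E^T\mathbf E\Pi/n$ and call the result $\hat A$. On $\mathcal A$, we have $\|\hat A\|\le b$ and $\operatorname{rank}(\hat A-A)\le2K+2m$. Moreover, $\hat r_{ij}=[(I-\hat A/\tau_j)^{-1}]_{ii}$. Therefore

$$\sum_i|\hat r_{ij}-R_{ii}(\tau_j)|=O_p(1),\qquad \hat r_j=r(\tau_j)+O_p(n^{-1/2}). \tag{S.21}$$

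Since $r(\rho_j)=\rho_j/\ell_j$, it follows that $\hat v_j/v_j\to1$ in probability.

The rank bound also gives $\sum_{k>K}\tau_k^s=\operatorname{tr}A^s+O_p(1)$ for $s=1,2$. By **A2**, $\operatorname{tr}A=t_1+O_p(1)$ and $\sum_iA_{ii}^2=(\operatorname{tr}A)^2/n+O_p(1)$. The sum $\sum_{i\ne k}A_{ik}^2$ is a multiple of a U-statistic and has mean $t_2+O(1)$. Its variance is $O(n)$, because $\mathbb E(\eta_1^T\eta_2)^4\le Cn^2$. Thus

$$\hat t_1=t_1+O_p(1),\qquad \hat t_2=t_2+O_p(\sqrt n).$$

Part (2) follows by applying Lemma S.5 conditionally on the data, along almost surely convergent subsequences.

**The shift.** Define

$$\hat\kappa(w)=N^{-1/2}\sum_i(FR)_{\cdot i}(R_{ii}-r).$$

We claim that

$$\sup_{w\in\mathcal U}\|\hat\kappa(w)-r^3\kappa(w)\|\longrightarrow0\quad\text{in probability}. \tag{S.22}$$

Since $\mathbb E\|\hat\kappa(w)\|\lesssim1$, Lemma S.2 supplies equicontinuity. It therefore suffices to consider a fixed nonreal $w$ and the $j$th row $x$ of $F$.

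Let $\tilde r=(1-n^{-1}\operatorname{tr}\Sigma_0G)^{-1}$. Then $|r_i-\tilde r|\lesssim1/n$, $\tilde r-r=O_p(n^{-1/2})$ and $N^{-1/2}x^TR\mathbf 1_N=O_p(1)$. We may thus replace $R_{ii}-r$ by $R_{ii}-r_i$ in $\hat\kappa$. By (S.2), (S.4) and Hölder's inequality,

$$\hat\kappa(w)_j=r^3N^{-1}\sum_i\chi_i+o_p(1),\qquad \chi_i=\sqrt n\,\tilde\beta_is_i(x).$$

The $\chi_i$ are bounded in $L^{4/3}$. For $k\ne i$, deleting observation $k$ changes each of $\sqrt n\tilde\beta_i$ and $s_i(x)$ by $O(n^{-1/2})$ in $L^2$, by (S.2) and **A2**. Hence $\|\chi_i-\chi_i^{(k)}\|_1\to0$.

For a bounded Lipschitz function $h$, put $X_i=h(\chi_i)-\mathbb E_ih(\chi_i)$. Since $\mathbb E_kX_k=0$,

$$|\mathbb EX_i\bar X_k|=|\mathbb E(X_i-X_i^{(k)})\bar X_k|\to0.$$

It follows that $N^{-1}\sum_iX_i\to0$ in $L^2$. Truncation and the $L^{4/3}$ bound give $N^{-1}\sum_i(\chi_i-\mathbb E_i\chi_i)\to0$ in $L^1$. Now (S.11) proves (S.22).

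By (S.14) and (S.16), the vector $(\hat s_{ij})_i$ differs from $R(\tau_j)F^T\phi_j$ by $O_p(\sqrt{\ell_j})$ in Euclidean norm. Apply Lemma S.2 to the columns of $RF^T$ in the $\ell^4$ norm, and to $(R_{ii}-r)_i$ in the Euclidean norm. Together with Lemma S.1(ii), this gives

$$\max_i|\hat s_{ij}|=O_p(n^{1/4}\sqrt{\ell_j}),\qquad \sum_i\hat s_{ij}=O_p(\sqrt{n\ell_j}),\qquad \sum_i|R_{ii}(\tau_j)-r(\tau_j)|^2=O_p(1).$$

Combining these bounds with (S.21),

$$N^{-1/2}\sum_i\hat s_{ij}(\hat r_{ij}-\hat r_j)=\phi_j^T\hat\kappa(\tau_j)+o_p(\sqrt{\ell_j}).$$

By (S.22), therefore,

$$\hat\mu_j=n^{-1/2}r(\rho_j)\{\phi_j^T\kappa(\rho_j)\}\,Q^T\mathbf 1_N+o_p(\sqrt{\ell_j}).$$

Within each group of equal spikes, apply the orthogonal matrix in (S.18) to the vectors $Z_j-\hat\mu_j$. This leaves $\widetilde{\mathbf M}$ unchanged. By (S.9), it turns $\hat\mu_j$ into $\mu_j+o_p(\sqrt{v_j})$. Theorem 3.1(1) and Lemma S.5 prove part (1).

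**Critical values.** Take any sequence of admissible $\Lambda\ne0$ and put

$$s_\Lambda=|\lambda_0|\sqrt{t_2}+\sum_j|\lambda_0+\lambda_j|v_j.$$

Along a subsequence, the null law of $(p\operatorname{tr}\mathbf M^\circ-q\lambda_0t_1)/s_\Lambda$ converges to a nonzero linear combination of independent normal and chi-squared variables. By the scale estimates, the simulated law has the same limit in probability.

The limiting distribution function is continuous and strictly increasing on its support. Hence $p(\hat c_\alpha-c_\alpha)=o_p(s_\Lambda)$.

For every $\Theta$, the polynomial $p(\operatorname{tr}\mathbf M^\circ-c_\alpha)$ in $(g_1,\dots,g_K,\mathbf W)$ has coefficient norm at least $cs_\Lambda$. The error in the critical value thus vanishes after the normalization used in the proof of Lemma S.5. This proves part (3). ∎
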